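\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathtools}
\usepackage{natbib}
\usepackage{microtype}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathcal Z}
\newcommand{\hC}{\widehat C}
\newcommand{\diam}{\operatorname{diam}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{Buying Back Manipulation:\\ Minimax Regret over All Incentive Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study repeated incentive design with a rational, far-sighted follower who has a private type and may give up at most $C$ in expected total cost relative to his myopic best responses. When the leader's incentive rule has a fixed affine form, her minimax regret over $T\ge C$ rounds is known to be of order $\log T+C$, whether or not she knows $C$. We determine the minimax regret over all causal, randomized choices of incentive rules. In smooth games with multidimensional types that satisfy a rank condition, it is of order $\log T+C^2/T$. One policy attains this rate for every $C$, by testing its estimate with decoy offers and then buying the follower's unused budget. If $C$ is known, the regret is $O(\log T)$, even when $C$ is a small constant fraction of $T$. For an unknown budget, the regret remains $\Omega(C)$ if the follower need not be rational, or if the game is quadratic and the rules are affine. For the quadratic game in which the problem was posed, we find the optimal dependence on the budget type by type. We also locate a sharp threshold at which the regret under a known budget jumps from logarithmic to linear.
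\end{abstract}

\section{Introduction}

In incentive design, a leader announces how her action will depend on the action of a follower, and so steers him toward an outcome that she prefers. A central lesson of the classical theory is that affine rules are enough. Under convexity and a controllability condition, an affine rule attains the leader's best outcome when she knows the follower's cost; see \cite{ho1982,zheng1982,basar1984}. When that cost depends on a private type, she can try to learn the type from repeated play. Such learning succeeds against myopic followers \citep{ratliff2021,vasileiou2026}. A far-sighted follower, however, can pose as another type and force linear regret \citep{amin2013,velicheti2026}.

Between these extremes lie followers with limited means. One line of work limits the follower's patience through discounting \citep{amin2013,haghtalab2022,zuo2026}. \cite{guclu2026} instead give a fully patient follower a \emph{manipulation budget} $C$, which bounds what he may sacrifice in departing from his myopic best responses. In a scalar quadratic game, they prove that the minimax regret is of order $\max\{\log T,\min\{C,T\}\}$. Their lower bound holds even if the follower is rational and the leader knows $C$. Linear growth in $C$ is also the familiar price of adversarial corruption in bandits and pricing \citep{lykouris2018,kalupahana2026}. Their result thus suggests that a rational manipulator is as costly as an adversary, and that knowing his budget is worthless. Their leader, though, only chooses an estimate to insert into a fixed affine rule. They leave open the minimax problem for more general games and for general causal, randomized policies.

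We solve this problem for a broad class of smooth games with one-sided private information, and both suggestions fail. The minimax regret against an unknown budget of at most $C\le T$ is
\[
\Theta\bigl(\log T+C^2/T\bigr).
\]
A budget of $\sqrt T$, for example, costs the leader $\log T$ rather than $\sqrt T$. More generally, suppose that the budget is known to lie in $[C_-,C_+]$, with $C_-$ at most a small multiple of $T$. Then the minimax regret is of order $(C_+-C_-)^2/T$, up to an additive $\log T$. \emph{The leader's regret is governed by her uncertainty about the budget rather than by its size.}

The reason is that a budget is spent relative to the options on offer, and the leader controls those options. An option that the follower declines costs her nothing, but declining it may cost him budget. The closest idea that we know is due to \cite{esteban2004}. They show that a monopolist facing consumers with the self-control preferences of \cite{gul2001} can discriminate perfectly by adding tempting items to her menus. Their problem is static and has no budget, noise, or learning. Menus have also been used to speed up learning by \cite{han2024} and \cite{zuo2026}. We borrow several further tools. Settling accounts through small changes in later play is standard in repeated games \citep{radner1985,fudenberg1994}, and our search routine is in the spirit of the noisy search of \cite{feige1994}. Our lower bounds adapt the imitation and Fano arguments of \cite{guclu2026}. The main new ingredient is a buy-back. The leader posts a price for the follower's budget that exceeds anything he could earn by manipulating with it, and she pays this price at only second-order cost to herself.

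\paragraph*{Paper Organization and Our Contributions:}
Section~\ref{sec:model} describes the stage game and Section~\ref{sec:dynamic} its repetition. In Section~\ref{sec:performance}, we (i) prove lower bounds for all policies, (ii) construct a policy that matches them, and (iii) show that the improvement needs both non-affine rules and a rational follower. Section~\ref{sec:quadratic} treats the game of \cite{guclu2026}, including its one degenerate type and its threshold for known budgets. Section~\ref{sec:conclusion} concludes. The appendix contains the proofs.

\section{The Interaction Model}\label{sec:model}

The leader's action is $u\in\R^{n_L}$, the follower's action is $v\in\R^{n_F}$, and we call $x=(u,v)$ an \emph{outcome}. The follower's private type $\zeta$ lies in a compact convex set $\Z\subset\R^p$ with nonempty interior. His cost is
\begin{equation}
c_F(x;\zeta)=g_0(\zeta)+g(x)-\langle\zeta,\phi(x)\rangle,
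\label{eq:cost}
\end{equation}
where $g_0$ is continuous and $g,\phi$ are twice continuously differentiable. The leader's cost $c_L(\cdot;\zeta)$ is minimized at $x^\star(\zeta)=(u^\star(\zeta),v^\star(\zeta))$, and $x^\star$ is continuously differentiable. Write
\[
r(x;\zeta):=c_L(x;\zeta)-c_L(x^\star(\zeta);\zeta),
\qquad
c_F^\star(\zeta):=c_F(x^\star(\zeta);\zeta).
\]
We use $|\cdot|$ for the Euclidean norm. Throughout, we assume the following for some $\alpha>0$.
\begin{enumerate}[label=(A\arabic*),leftmargin=*]
\item \emph{Growth.} $\alpha|x|^2-1/\alpha\le c_F(x;\zeta)\le(1+|x|^2)/\alpha$ and $|\phi(x)|\le(1+|x|^2)/\alpha$.
\item \emph{Curvature.} $\alpha|x-x^\star(\zeta)|^2\le r(x;\zeta)\le|x-x^\star(\zeta)|^2/\alpha$.
\item \emph{Conflict.} For some interior type $\zeta_0$, the map $z\mapsto c_F(x^\star(z);\zeta_0)$ has a nonzero gradient at $z=\zeta_0$.
\end{enumerate}
Condition (A3) says that some type would like to be mistaken for a neighbor. We call the game \emph{regular} if, for every $z\in\Z$, the following hold at $x=x^\star(z)$:
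\begin{equation}
\nabla_u c_F(x;z)\ne0,
\qquad
\nabla_x c_F(x;z),\ \nabla\phi_1(x),\ \dots,\ \nabla\phi_p(x)\ \text{ are linearly independent.}
\label{eq:regular}
\end{equation}
The first requirement is the classical controllability condition. The second lets the leader vary the follower's cost and its dependence on the type separately.

The \emph{quadratic game} of \cite{velicheti2026} and \cite{guclu2026} has scalar $u,v,\zeta$ and
\[
c_L=(\zeta-u-v)^2+2u^2+\beta v^2,\qquad c_F=(\zeta-u-v)^2+v^2,
\]
where $\beta>0$ and $d:=\beta^2+2\beta-2\ne0$. With $y:=u+v$, direct calculation gives
\begin{gather}
v^\star(\zeta)=\frac{2\zeta}{3\beta+2},\qquad
y^\star(\zeta)=\zeta-\beta v^\star(\zeta),\qquad
c_F^\star(\zeta)=(1+\beta^2)v^\star(\zeta)^2,
\label{eq:quad-star}\\
c_F(x^\star(z);\zeta)-c_F^\star(\zeta)
=\frac{4dz(\zeta-z)+(5\beta^2+12\beta)(\zeta-z)^2}{(3\beta+2)^2}.
\label{eq:quad-gain}
\end{gather}
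This game satisfies (A1)--(A3) on every compact interval $\Z$ of positive length. It is regular exactly when $0\notin\Z$.

\section{Dynamic Interaction with General Incentive Rules}\label{sec:dynamic}

The leader first commits to a policy $\pi$. In round $t$, the policy uses her past observations and private randomness to select an \emph{incentive rule} $\gamma_t:\R^{n_F}\to\R^{n_L}$. She announces the rule, together with any part of her history that she wishes to publish. The follower picks $v_t$, and the outcome is $x_t=(\gamma_t(v_t),v_t)$. For the purpose of learning, the leader obtains only
\[
Y_t=v_t+\sigma\varepsilon_t,
\]
where $\sigma\ge0$ and the $\varepsilon_t$ are independent standard Gaussian vectors. All maps are measurable, and the announced rules must admit a measurable myopic best response for every type. They are otherwise arbitrary.

A follower policy $\mu$ selects $v_t$, possibly at random, from the announcements so far and his own past actions. His \emph{sacrifice} in round $t$ is
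\[
\ell_t(\zeta):=c_F(x_t;\zeta)-\min_v c_F((\gamma_t(v),v);\zeta)\ge0.
\]
The policy is \emph{feasible} for type $\zeta$ and budget $C$ if $\E\sum_{t=1}^T\ell_t(\zeta)\le C$. Its cost is $J_F(\mu):=\E\sum_{t=1}^Tc_F(x_t;\zeta)$. For $\eta>0$, let $\operatorname{BR}^\eta(\zeta,\pi,C)$ be the set of feasible policies whose cost is within $\eta$ of the infimum over feasible policies. The choice $\eta=\infty$ admits every feasible policy. The leader's regret and her minimax regret are
\[
R_T(\pi;\zeta,C,\eta):=\sup_{\mu\in\operatorname{BR}^\eta(\zeta,\pi,C)}\E\sum_{t=1}^Tr(x_t;\zeta),
\qquad
\mathcal R_T(C_-,C_+;\eta):=\inf_\pi\sup_{\substack{\zeta\in\Z\\ C\in[C_-,C_+]}}R_T(\pi;\zeta,C,\eta).
\]

This model contains that of \cite{guclu2026}. Their leader plays $aY_t+kz_t$, where $a$ and $k$ are fixed and $z_t$ is her estimate. The noise in this action adds a constant to each player's expected cost, and their regret subtracts it. Their policies are therefore ours with $\gamma_t(v)=av+kz_t$. Under such a rule, a deviation $m_t$ from the myopic response has sacrifice $(1+\beta^{-2})m_t^2$, which is exactly what their budget counts. For general rules, it matters whether the rule is applied to $v_t$ or to $Y_t$. We apply it to $v_t$, as in the classical theory, and take up the other convention in Proposition~\ref{prop:noisy}.

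All bounds are for sufficiently large $T$. The constants in $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ may depend on the game, $\Z$ and $\sigma$. Unless stated otherwise, they do not depend on $T$, the type, the budgets, or $\eta$.

\section{Characterization of Leader Performance}\label{sec:performance}

We start with lower bounds. They apply to every policy and do not require regularity.

\begin{theorem}\label{thm:lower}
For all $0\le C_-\le C_+$ and $\eta>0$,
\[
\mathcal R_T(C_-,C_+;\eta)\gtrsim\min\{(C_+-C_-)^2/T,\ T\}.
\]
If $\sigma>0$, then also $\mathcal R_T(0,C_+;\eta)\gtrsim\log T$.
\end{theorem}

Under any rule, copying a type at distance $\epsilon$ adds only $O(\epsilon)$ to the sacrifice per round. A follower with budget $C_+$ can therefore copy one with budget $C_-$ at a distance $\epsilon\asymp(C_+-C_-)/T$. Either tolerating or deterring this imitation costs the leader $\Omega(T\epsilon^2)$.

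Our main result is a matching policy. It takes as input a guess $\hC$ of the budget, which may be wrong.

\begin{theorem}\label{thm:upper}
For every regular game there is $c_0>0$ with the following property. For each $\hC\in[0,c_0T]$ there is a deterministic policy $\pi^{\hC}$ such that, for all $\zeta\in\Z$, $C\ge0$ and $\eta>0$,
\[
R_T(\pi^{\hC};\zeta,C,\eta)\lesssim\log T+\eta+\min\{(C-\hC)^2/T,\ T\}.
\]
\end{theorem}

Take $\hC=C_-$. In a regular game with $\sigma>0$ and $\eta\lesssim\log T$, the two theorems give
\[
\mathcal R_T(0,C;\eta)\asymp\log T+\frac{\min\{C,T\}^2}{T}\quad\text{for all }C,
\qquad
\mathcal R_T(C,C;\eta)\lesssim\log T\quad\text{for }C\le c_0T.
\]

We now describe $\pi^{\hC}$; Appendix~\ref{app:upper} fixes its constants. Each of its rules \emph{offers} one or two outcomes and answers every other action with a prohibitive $u$. If $(x,x')$ is offered, with follower actions $v\neq v'$, the leader computes the \emph{score}
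\begin{equation}
B_t:=\langle Y_t-v,\ v'-v\rangle/|v'-v|^2.
\label{eq:score}
\end{equation}
Its mean is $0$ if the follower selects $x$ and $1$ if he selects $x'$. The policy uses a scale $s$, which is a small constant in regular games, and runs in four phases.
\begin{enumerate}[label=\Roman*.,leftmargin=*]
\item \emph{Search.} In $O(\log T)$ rounds, the leader forms and publishes an estimate $z$. If the follower is myopic in these rounds, its expected error is at most $T^{-3}$.
\item \emph{Audit.} For a constant fraction of the horizon, she offers $x^\star(z)$ together with one of $2p$ \emph{decoys}, in rotation. Type $z$ barely prefers $x^\star(z)$ to each decoy. A type at distance $\epsilon\gg1/T$ from $z$ prefers some decoy by an amount of order $\epsilon$.
\item \emph{Buy-back.} She offers $x^\star(z)$ together with a \emph{bait}, which type $z$ prefers by $s^2$. Each refusal of the bait uses up that much budget. She withdraws the bait once the scores show that it is being taken. Let $S$ be $s^2$ times the number of rounds in which it was offered.
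\item \emph{Settlement.} Let $\mathcal T$ be the set of rounds in which a decoy or the bait was offered. For large constants $\lambda$ and $\kappa$, she computes the charge
\begin{equation}
W:=-\lambda(S-\hC)+\frac{(S-\hC)^2}{Ts^2}+\kappa s^2\sum_{t\in\mathcal T}B_t .
\label{eq:charge}
\end{equation}
In the last $\Theta(T)$ rounds, she perturbs $x^\star(z)$ so as to add $W$ to the follower's total cost.
\end{enumerate}

An estimation error $\epsilon$ earns the follower $O(T\epsilon)$, but the audit makes him spend budget of order $T\epsilon$ or be fined for taking decoys. Manipulation thus has a bounded return per unit of budget. The price $\lambda$ exceeds this return, so he would rather sell. The quadratic term in \eqref{eq:charge} keeps him from exploiting the expectation in the budget constraint by occasionally selling a huge amount. Finally, a perturbation of $x^\star(z)$ affects him to first order and the leader only to second order. Settling an account of size $|C-\hC|$ therefore costs her only $O((C-\hC)^2/T)$.

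The policy uses rules that are not affine, and it relies on the follower's self-interest. Both features are necessary.

\begin{theorem}\label{thm:necessary}
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Suppose that $c_F(\cdot;\zeta)$ is strongly convex uniformly in $\zeta$ and that $\phi$ is Lipschitz, as in the quadratic game. If $\pi$ uses only affine rules, with arbitrary history-dependent coefficients, then for all $C\ge0$ and $\eta>0$,
\[
\sup_{\zeta\in\Z}\ \max_{C'\in\{0,C\}}R_T(\pi;\zeta,C',\eta)\gtrsim\min\{C,T\}.
\]
\item With arbitrary rules, $\mathcal R_T(C,C;\infty)\gtrsim\min\{C,T\}$ for all $C\ge0$.
\end{enumerate}
\end{theorem}

Affine rules, which lose nothing under full information, can thus be polynomially suboptimal once the leader must learn. They charge only $O(\epsilon^2)$ per round for a lie of size $\epsilon$, whereas a decoy charges $\Omega(\epsilon)$.

\section{How Much Manipulation Can the Leader Absorb?}\label{sec:quadratic}

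We return to the quadratic game. The type set $[-\overline Z,\overline Z]$ of \cite{guclu2026} contains the one type at which regularity fails. At $\zeta=0$ the leader's best outcome is also the follower's, so nothing can tempt him. Taking the scale $s$ to be $|v^\star(z)|$ handles this degeneracy and gives the optimal dependence on the budget type by type.

\begin{theorem}\label{thm:instance}
Consider the quadratic game on any compact interval $\Z$, and let
\[
\Phi_T(\zeta,C):=\min\{T\zeta^2,\ C^2/(T\zeta^2)\},\qquad \Phi_T(0,C):=0.
\]
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item A single policy $\pi^0$ satisfies $R_T(\pi^0;\zeta,C,\eta)\lesssim\log T+\eta+\Phi_T(\zeta,C)$ for all $\zeta$, $C$ and $\eta$.
\item Suppose that $\Z$ contains every point within $|\zeta_0|/2$ of $\zeta_0$. For every $C$ there is such a point $\zeta_1$ for which every policy $\pi$ and every $\eta>0$ satisfy
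\[
\max\{R_T(\pi;\zeta_0,C,\eta),\ R_T(\pi;\zeta_1,0,\eta)\}\gtrsim\Phi_T(\zeta_0,C).
\]
\end{enumerate}
\end{theorem}

On $[-\overline Z,\overline Z]$, the maximum of $\Phi_T(\cdot,C)$ is of order $\min\{C,T\}$. For an unknown budget, the worst-case rate of \cite{guclu2026} therefore cannot be improved on that interval by any incentive rules. However, only types with $|\zeta|\asymp\sqrt{C/T}$ attain it. At each fixed type $\zeta\neq0$, the cost of manipulation is $O(C^2/T)$.

The contrast is sharper when the budget is known. The linear lower bound of \cite{guclu2026} uses only types in $[\overline Z/4,3\overline Z/4]$. With their rule, a known budget $cT$ thus forces linear regret for every $c>0$, even away from zero. With general rules there is a positive threshold. We compute it for $d>0$, that is, for $\beta>\sqrt3-1$.

\begin{theorem}\label{thm:threshold}
Consider the quadratic game with $d>0$ and $\Z=[\underline Z,\overline Z]$, where $0<\underline Z<\overline Z$. Let
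\[
c^\star:=\Bigl(\frac{2\underline Z}{3\beta+2}\Bigr)^2 .
\]
For fixed $c\ge0$ and $0<\eta\lesssim\log T$, with constants that may depend on $c$,
\[
\mathcal R_T(cT,cT;\eta)=O(\log T)\ \text{ if }c<c^\star,
\qquad
\mathcal R_T(cT,cT;\eta)=\Theta(T)\ \text{ if }c>c^\star .
\]
\end{theorem}

The bait that reaches this threshold is simple. The leader offers to supply the whole of $y^\star(z)$ herself, so that the follower could play $v=0$. Declining costs every type exactly $v^\star(z)^2$. Draining the budget any faster leaves type $z$ paying more than the slightly lower types who wish to pose as him.

Finally, these results do not require a rule that responds to the exact action.

\begin{proposition}\label{prop:noisy}
Let $\sigma>0$ and change the quadratic game as follows. In each round the leader announces at most two rules, the follower publicly selects one before acting, and the selected rule is applied to $Y_t$. Sacrifices are computed from costs averaged over $\varepsilon_t$, and regret is still measured against the noise-free optimum. Then Theorems~\ref{thm:instance} and~\ref{thm:threshold} remain true.
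\end{proposition}

\section{Conclusion}\label{sec:conclusion}

We have determined the minimax regret of learning under bounded manipulation in regular games when the leader may choose her incentive rules freely. A rational follower with an unknown budget $C$ costs her $C^2/T$ rather than $C$, and a known budget costs her at most $\log T$ until it reaches a constant fraction of the horizon. The results also show that a manipulation budget is a stronger assumption than it first appears, because the leader can influence how it is spent.

Several questions remain. We have shown that the $\log T$ term is necessary only when the follower may be myopic, and we have not optimized the dependence on $\eta$. Our policy knows the horizon and, as in \cite{guclu2026}, the follower cannot leave the game. We also do not know the rate when a single rule must be applied to $Y_t$ without the public selection of Proposition~\ref{prop:noisy}.

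\appendix

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

By (A3) and continuity, there are a unit vector $h$ and a segment $\mathcal I=\{\zeta_0+th:0\le t\le\epsilon_0\}\subset\Z$, with $\epsilon_0>0$, such that
\begin{equation}
c_F^\star(\zeta)-c_F(x^\star(\zeta+\epsilon h);\zeta)\gtrsim\epsilon
\qquad\text{whenever }\epsilon\ge0\text{ and }\zeta,\ \zeta+\epsilon h\in\mathcal I.
\label{eq:conflict}
\end{equation}
Also, for all $x$ and all $z,\zeta\in\Z$,
\begin{equation}
|c_F(x;\zeta)-c_F(x^\star(z);\zeta)|\lesssim|\nabla_xc_F(x^\star(z);\zeta)|\sqrt{r(x;z)}+r(x;z).
\label{eq:taylor}
\end{equation}
This follows from (A2), together with Taylor's theorem when $|x-x^\star(z)|\le1$ and (A1) otherwise.

\begin{lemma}\label{lem:imitation}
Fix $\pi$ and any two types $\zeta_0,\zeta_1$. Suppose that $R_T(\pi;\zeta_0,C,\eta)\le R$. Let $\mu_1$ be a follower policy that is feasible for $(\zeta_0,C)$ and satisfies $\E\sum_tr(x_t;\zeta_1)\le R$. Then, with $G:=\max_{i\in\{0,1\}}|\nabla_xc_F(x^\star(\zeta_i);\zeta_0)|$,
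\[
T\bigl[c_F^\star(\zeta_0)-c_F(x^\star(\zeta_1);\zeta_0)\bigr]\lesssim G\sqrt{TR}+R.
\]
\end{lemma}

\begin{proof}
Let $0<\eta'\le\eta$ and $\mu_0\in\operatorname{BR}^{\eta'}(\zeta_0,\pi,C)$. Its regret is at most $R$. By \eqref{eq:taylor} and Cauchy--Schwarz, the cost of $\mu_i$ to type $\zeta_0$ is $Tc_F(x^\star(\zeta_i);\zeta_0)+O(G\sqrt{TR}+R)$ for $i=0,1$. The cost of $\mu_0$ exceeds that of $\mu_1$ by at most $\eta'$. Let $\eta'\to0$.
\end{proof}

\subsection{The $(C_+-C_-)^2/T$ lower bound}

Fix $\pi$, and let $R$ be its worst regret over types and over budgets in $[C_-,C_+]$. We may assume that $R\le T$. Put $\zeta_1=\zeta_0+\epsilon h\in\mathcal I$ and take $\mu_1\in\operatorname{BR}^\eta(\zeta_1,\pi,C_-)$. Along the play of $\mu_1$, let $x_t'$ be a best outcome for type $\zeta_0$ under $\gamma_t$. By \eqref{eq:cost},
\begin{equation}
\ell_t(\zeta_0)=c_F(x_t;\zeta_1)-c_F(x_t';\zeta_1)+\epsilon\langle h,\phi(x_t)-\phi(x_t')\rangle .
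\label{eq:switch}
\end{equation}
Since $c_F(x_t';\zeta_0)\le c_F(x_t;\zeta_0)$, (A1) gives $|x_t'|^2\lesssim1+|x_t|^2$. Using (A1) and (A2) once more,
\begin{equation}
\ell_t(\zeta_0)\le\ell_t(\zeta_1)+O\bigl(\epsilon(1+r(x_t;\zeta_1))\bigr).
\label{eq:lipschitz}
\end{equation}
Hence $\E\sum_t\ell_t(\zeta_0)\le C_-+O(\epsilon T)$. Let $\epsilon$ be a small constant multiple of $\min\{C_+-C_-,T\}/T$. Then $\mu_1$ is feasible for $(\zeta_0,C_+)$. Lemma~\ref{lem:imitation} and \eqref{eq:conflict} give $T\epsilon\lesssim\sqrt{TR}$, so $R\gtrsim T\epsilon^2$.

\subsection{The $\log T$ lower bound}

Let $x$ and $x'$ be myopic best outcomes, under one rule, of types $\zeta$ and $\zeta'=\zeta+\epsilon h$ in $\mathcal I$, where $\epsilon\ge0$. Put $\bar r:=r(x;\zeta)+r(x';\zeta')$. Since $c_F(x;\zeta)\le c_F(x';\zeta)$, \eqref{eq:conflict} and \eqref{eq:taylor} give $\epsilon\lesssim\sqrt{\bar r}+\bar r$. As $\epsilon$ is bounded, $\epsilon^2\lesssim\bar r$. Because $v^\star$ is Lipschitz, (A2) then yields
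\begin{equation}
|\zeta-\zeta'|^2+|v-v'|^2\lesssim r(x;\zeta)+r(x';\zeta').
\label{eq:pair}
\end{equation}

Draw $\zeta$ uniformly from $\lceil T^{1/4}\rceil$ equally spaced points of $\mathcal I$. Let each type use an $\eta$-best response for budget zero, which is almost surely myopic. Let $R$ be the regret averaged over $\zeta$. Let $H_t$ consist of the leader's random seed and $Y_1,\dots,Y_{t-1}$; it determines $\gamma_t$. Apply \eqref{eq:pair} to two copies of $(\zeta,x_t)$ that are conditionally independent given $H_t$. This gives
\begin{equation}
\E\bigl|\zeta-\E[\zeta\mid H_t]\bigr|^2+\E\bigl|v_t-\E[v_t\mid H_t]\bigr|^2\lesssim\E\,r(x_t;\zeta).
\label{eq:variance}
\end{equation}
By data processing and comparison with the Gaussian law centered at $\E[v_t\mid H_t]$,
\[
I(\zeta;Y_t\mid H_t)\le I(v_t;Y_t\mid H_t)\le\frac{\E|v_t-\E[v_t\mid H_t]|^2}{2\sigma^2}.
\]
The chain rule and \eqref{eq:variance} give $I(\zeta;H_t)\lesssim R$ for every $t$. By \eqref{eq:variance} again, some $t$ has $\E|\zeta-\E[\zeta\mid H_t]|^2\lesssim R/T$. Rounding this conditional mean to the grid recovers $\zeta$ except with probability $O(R/\sqrt T)$. If that probability exceeds $1/2$, then $R\gtrsim\sqrt T$. Otherwise Fano's inequality gives $I(\zeta;H_t)\ge\frac18\log T-\log2$. In both cases $R\gtrsim\log T$. \qed

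\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

We first list what the policy needs from the game, in a form that also covers Section~\ref{sec:quadratic}. Fix $\delta\in(0,1)$. Let $s(\cdot):\Z\to[0,\infty)$ be Lipschitz and positive on a dense set, and let $\mathbf e_1,\dots,\mathbf e_{2p}$ be the signed coordinate vectors of $\R^p$. Given constants $K\ge1$ and $\rho\in(0,1]$, and points $z,\zeta\in\Z$, write
\[
s:=s(z),\quad e:=\zeta-z,\quad \bar e:=\min\{|e|,Ks\},\quad \chi:=\frac{\delta\rho}{80p},\quad
\Delta(x):=c_F(x;\zeta)-c_F(x^\star(z);\zeta).
\]
We say that the game has \emph{instruments at scale $s(\cdot)$} if $K$ and $\rho$ can be chosen, independently of $T$, so that the following hold. Property (I1) is required for all $z$, and the others for all $z$ with $s(z)>0$. The outcomes and vectors may depend on $z$ and $T$ but not on $\zeta$, and the relations hold for every $\zeta\in\Z$.
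\begin{enumerate}[label=(I\arabic*),leftmargin=*]
\item \emph{Queries.} For each $j\le2p$ and $\theta\in[0,2\diam\Z]$ there are a vector $h$ with $|h-\mathbf e_j|\le1/(2\sqrt p)$ and outcomes $x,x'$ of norm at most $K$ with $|v-v'|\ge1/K$, such that $c_F(x';\zeta)-c_F(x;\zeta)$ is a positive multiple of $\theta-\langle h,e\rangle$.
\item \emph{Decoys and bait.} There are outcomes $x^0,x^1,\dots,x^{2p}$ with $|x^j-x^\star(z)|\le Ks$ and $|v^j-v^\star(z)|\ge s/K$. The bait $x^0$ satisfies $|\Delta(x^0)+s^2|\le\chi s\bar e$. The decoys satisfy
\[
\Delta(x^j)=s^2/T-\langle h_j,e\rangle,\qquad |h_j|\le Ks,\qquad \max_{1\le j\le 2p}\langle h_j,e\rangle\ge\rho s|e|.
\]
\item \emph{Transfers.} For each $w\in\R$ there is an outcome $x[w]$ with
\[
w\le\Delta(x[w])\le w+Kw^2/s^2,\qquad |x[w]-x^\star(z)|^2\le K\min\{w^2/s^2,|w|\}.
\]
\item \emph{Limited gains.} $c_F(x^\star(z);\zeta)-c_F^\star(\zeta)\ge|e|^2/K-Ks|e|$. Moreover, $c_F(x;\zeta)-c_F^\star(\zeta)\ge r(x;\zeta)/K-Ks(\zeta)^2$ for all $x$.
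\end{enumerate}

\begin{proposition}\label{prop:main}
Suppose that the game has instruments at scale $s(\cdot)$ and that $0\le\hC\le(1-\delta)T\min_{z\in\Z}s(z)^2$. Then there is a policy $\pi^{\hC}$ such that, for all $\zeta$, $C$ and $\eta$,
\[
R_T(\pi^{\hC};\zeta,C,\eta)\lesssim\log T+\eta+\min\Bigl\{Ts(\zeta)^2,\ \frac{(C-\hC)^2}{Ts(\zeta)^2}\Bigr\}.
\]
The constant may depend on $\delta$, and the minimum is read as zero if $s(\zeta)=0$.
\end{proposition}

\begin{lemma}\label{lem:regular}
For $\delta=1/2$, every regular game has instruments at a constant positive scale.
\end{lemma}

Together these give Theorem~\ref{thm:upper} with $c_0=s^2/2$. We prove the proposition in Sections~\ref{sub:policy}--\ref{sub:reference} and the lemma in Section~\ref{sub:regular}.

\subsection{The policy}\label{sub:policy}

Set $\lambda:=4K^2/\chi$ and $\kappa:=2+\lambda+\lambda K$. Choose a constant $K_\circ$ such that $\kappa s^2+\kappa Ks|v-v^\star(z)|\le K_\circ(1+|v|)$ for all $v$ and $z$.

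To \emph{offer} a set $M$ of one or two outcomes with distinct follower actions, the leader announces the rule that passes through $M$ and equals $u^\circ$ elsewhere. By (A1), she can take $|u^\circ|\ge1$ so large that every $x=(u^\circ,v)$ satisfies
\begin{equation}
c_F(x;\zeta)\ge\max_{x'\in M}c_F(x';\zeta)+\tfrac\alpha2|x|^2+K_\circ(1+|v|)\qquad\text{for all }\zeta\in\Z.
\label{eq:stray}
\end{equation}
We say that the follower \emph{strays} if $x_t\notin M$. A myopic follower never strays.

Phase I is the routine of Lemma~\ref{lem:search} below, which returns $z$ with $s=s(z)>0$. Phases II and IV each last $n:=2p\lfloor\delta T/(20p)\rfloor$ rounds. Phase III takes the remaining rounds, of which there are at least $(1-\delta/4)T$.

Phase II offers $(x^\star(z),x^j)$ for $n/(2p)$ rounds for each $j=1,\dots,2p$. Phase III is cut into blocks of length $m:=1+\lfloor16\sigma^2K^2s^{-2}\log T\rfloor$, the last of which may be incomplete. It offers $(x^\star(z),x^0)$ until the end of the first complete block whose average score exceeds $1/2$, and $x^\star(z)$ alone afterwards. Phase IV offers $x[W/n]$ alone, with $W$ given by \eqref{eq:charge}.

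\subsection{The search phase}

\begin{lemma}\label{lem:search}
There is a routine that uses a fixed number $O(\log T)$ of offers of bounded outcomes and returns $z\in\Z$ with $s(z)>0$. If the follower is myopic in these rounds, then $\E|\zeta-z|\le T^{-3}$.
\end{lemma}

\begin{proof}
To ask a query from (I1), offer its pair $k_0$ times, and record ``yes'' if the average score exceeds $1/2$. For $\theta>2\diam\Z$, take $h=\mathbf e_j$, offer $x^\star(z)$ alone in these rounds, and record ``no''. Call a ``yes'' valid if $\langle h,e\rangle\ge\theta$, and a ``no'' valid if $\langle h,e\rangle\le\theta$. Against a myopic follower, an answer is invalid with probability at most $\exp(-k_0/(8\sigma^2K^2))$. We have $|h|\le3/2$. Since $\max_j\langle\mathbf e_j,e\rangle\ge|e|/\sqrt p$, valid ``no'' answers at level $\theta$ for all $j$ imply $|e|\le2\sqrt p\,\theta$.

The routine keeps a point $z\in\Z$ and a radius $\omega$, initially $1$. Each iteration asks all $2p$ queries at the level $12\sqrt p\,\omega$ and at the level $\omega$. We describe the update and its effect on
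\[
V:=16p\,\omega+|e|^2/\omega\ \ge|e|
\]
when all $4p$ answers are valid.
\begin{itemize}[leftmargin=*]
\item If some answer at the higher level is ``yes'', double $\omega$. Here $|e|^2\ge64p\,\omega^2$. So $V\le5|e|^2/(4\omega)$, and $V$ falls by at least $|e|^2/(4\omega)$.
\item Otherwise, if some answer at level $\omega$ is ``yes'', with vector $h$, replace $z$ by the projection of $z+\omega h/2$ onto $\Z$. Here $|e|\le24p\,\omega$, so $V\le592p^2\omega$. Also $|e|^2$ falls by at least $\omega^2-9\omega^2/16$, so $V$ falls by at least $7\omega/16$.
\item If all answers are ``no'', halve $\omega$. Here $|e|^2\le4p\,\omega^2$. So $V\le20p\,\omega$, and $V$ falls by at least $4p\,\omega$.
\end{itemize}
Valid answers thus multiply $V$ by at most $1-q$, where $q:=1/(1400p^2)$. Whatever the answers, an update at most doubles $V$; for a move, this holds because the new squared error is at most $2|e|^2+2\omega^2$. Choose the constant $k_0$ so that all answers in an iteration are valid with conditional probability at least $1-q/4$. Each iteration then multiplies $\E V$ by at most $1-q/2$. After $O(\log T)$ iterations, $\E|e|\le T^{-4}$. Finally, move $z$ by at most $T^{-4}$ to a point where $s(z)>0$.
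\end{proof}

\subsection{Bounding the leader's regret}\label{sub:regret}

Fix $\zeta$ and a follower policy of finite cost. From now on $z$ is the random output of Phase I. For $t\in\mathcal T$, write $B_t=b_t+\xi_t$, where $b_t$ is \eqref{eq:score} with $v_t$ in place of $Y_t$. By (I2), $\xi_t$ is conditionally a centered Gaussian with variance at most $\sigma^2K^2/s^2$. Whether $t\in\mathcal T$ is decided before $\varepsilon_t$ is drawn. Hence $\Xi:=s^2\sum_{t\in\mathcal T}\xi_t$ satisfies
\begin{equation}
\E\,\Xi=0,\qquad \E\bigl[\Xi^2/(Ts^2)\bigr]\le\sigma^2K^2.
\label{eq:noise}
\end{equation}
Let $N$ count the rounds $t\in\mathcal T$ with $x_t\ne x^\star(z)$. Let $U$ be the sum of $|x_t|^2$ over all rounds in which the follower strays. Define
\[
Q:=T|e|^2+s^2N+U+\frac{(S-\hC)^2}{Ts^2}.
\]
We claim that
\begin{equation}
\E\sum_tr(x_t;\zeta)\lesssim\log T+\E Q.
\label{eq:regretQ}
\end{equation}

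By (A2), the rounds in which the follower strays contribute $O(U)$, and the other rounds of Phase I contribute $O(\log T)$. Every remaining round contributes $O(|e|^2+|x_t-x^\star(z)|^2)$. The terms $|x_t-x^\star(z)|^2$ sum to $O(s^2N)$ over Phases II and III. Over Phase IV, (I3) bounds their sum by $K\min\{W^2/(ns^2),|W|\}$.

Split $W=W'+W''$ with $W'':=\kappa s^2\sum_{t\in\mathcal T}b_t$. When the follower strays, $s^2|b_t|\le Ks|v_t-v^\star(z)|\lesssim|x_t|^2$. Thus $|W''|\lesssim s^2N+U$. Both $S$ and $\hC$ lie in $[0,Ts^2]$, so $|W'|\lesssim|S-\hC|+|\Xi|$. Considering which of $|W'|$ and $|W''|$ is larger gives
\[
\min\Bigl\{\frac{W^2}{ns^2},|W|\Bigr\}\le\frac{4W'^2}{ns^2}+2|W''|\lesssim Q+\frac{\Xi^2}{Ts^2}.
\]
With \eqref{eq:noise}, this proves \eqref{eq:regretQ}.

\subsection{A lower bound on the cost of every feasible policy}\label{sub:every}

We show that there is a constant $c_1>0$ such that every policy $\mu$ of finite cost that is feasible for $(\zeta,C)$ satisfies
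\begin{equation}
J_F(\mu)-Tc_F^\star(\zeta)\ge\lambda(\hC-C)+c_1\E Q-O(\log T).
\label{eq:every}
\end{equation}
Write $\ell_t=\ell_t(\zeta)$. For $t\in\mathcal T$, define
\[
A_t:=\Delta(x_t)+\kappa s^2b_t+\lambda\ell_t-\lambda s^2\,\mathbf 1\{\text{the bait is offered in round }t\}.
\]
Let $j^\star$ maximize $\langle h_j,e\rangle$. There are three cases.
\begin{itemize}[leftmargin=*]
\item \emph{The follower selects $x^\star(z)$ against decoy $j$.} Then $A_t=\lambda\ell_t\ge0$. If $j=j^\star$, then $\ell_t\ge-\Delta(x^j)$ gives $A_t\ge\lambda\rho s\bar e-\lambda s^2/T$.
\item \emph{He selects $x^\star(z)$ against the bait.} Then $A_t\ge\lambda(-\Delta(x^0)-s^2)\ge-\lambda\chi s\bar e$.
\item \emph{He does not select $x^\star(z)$.} If he takes the other offered outcome, then $b_t=1$ and $\Delta(x_t)\ge-s^2-Ks|e|$. If he strays, then \eqref{eq:stray} and the choice of $K_\circ$ give $\Delta(x_t)+\kappa s^2b_t\ge\kappa s^2+\frac\alpha2|x_t|^2$. Since $(\kappa-1-\lambda)s^2\ge s^2+\lambda\rho s\bar e$, in either event
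\[
A_t\ge\lambda\rho s\bar e+s^2-Ks|e|+\tfrac\alpha2|x_t|^2\,\mathbf 1\{\text{he strays}\}.
\]
\end{itemize}
Decoy $j^\star$ is offered in $n/(2p)\ge\delta T/(40p)=2\chi T/\rho$ rounds, and the bait in at most $T$ rounds. Let $U_{\mathcal T}$ be the part of $U$ that comes from $\mathcal T$. Summing and using $\lambda\chi=4K^2$, we obtain
\begin{equation}
\sum_{t\in\mathcal T}A_t\ge4K^2Ts\bar e+s^2N+\tfrac\alpha2U_{\mathcal T}-KTs|e|-\lambda s^2.
\label{eq:sumA}
\end{equation}

We now add up the follower's excess costs $c_F(x_t;\zeta)-c_F^\star(\zeta)$. Phase I contributes at least $-O(\log T)$. In each later round, the excess cost is $c_F(x^\star(z);\zeta)-c_F^\star(\zeta)$ plus $\Delta(x_t)$. By (I4), the first parts sum to at least $T|e|^2/(2K)-KTs|e|$. The terms $\Delta(x_t)$ are nonnegative in Phase III once the bait is withdrawn, and they sum to at least $W$ in Phase IV, by (I3). Straying in a round outside $\mathcal T$ adds at least $\frac\alpha2|x_t|^2$ to these bounds, by \eqref{eq:stray}. Finally, \eqref{eq:charge} gives
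\[
\sum_{t\in\mathcal T}\bigl(\Delta(x_t)+\lambda\ell_t\bigr)+W
=\sum_{t\in\mathcal T}A_t+\lambda\hC+\frac{(S-\hC)^2}{Ts^2}+\kappa\Xi .
\]
The two terms $-KTs|e|$ are absorbed by the inequality
\[
2Ks|e|\le|e|^2/(4K)+4K^2s\bar e .
\]
It is immediate if $|e|\le Ks$, and otherwise it is the arithmetic--geometric mean inequality. Combining these facts with \eqref{eq:sumA}, we find that on every sample path
\[
\sum_{t=1}^T\bigl(c_F(x_t;\zeta)-c_F^\star(\zeta)+\lambda\ell_t\bigr)\ge\lambda\hC+c_1Q+\kappa\Xi-O(\log T),
\qquad c_1:=\min\Bigl\{\frac1{4K},\frac\alpha2\Bigr\}.
\]
Taking expectations and using $\E\sum_t\ell_t\le C$ proves \eqref{eq:every}.

\subsection{Comparison with a follower who sells his budget}\label{sub:reference}

Let $\mu^\circ$ be the following policy. When the bait is offered, it selects $x^\star(z)$ if doing so keeps the total sacrifice at most $C$. In every other situation it is myopic. It respects the budget on every path, it never strays, and it takes a decoy or the bait only when $\Delta\le0$ there. Since $c_F(x^\star(z);\zeta)-c_F^\star(\zeta)=O(|e|)$, property (I3) bounds its total excess cost by
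\[
O(\log T+T|e|)+W+KW^2/(ns^2).
\]
For this policy $\sum_{t\in\mathcal T}b_t=N\le T$, so $(s^2N)^2/(Ts^2)\le s^2N$. Lemma~\ref{lem:search} and \eqref{eq:noise} therefore give
\begin{equation}
J_F(\mu^\circ)-Tc_F^\star(\zeta)\le\lambda\,\E[\hC-S]+O\Bigl(\log T+\E\Bigl[s^2N+\frac{(S-\hC)^2}{Ts^2}\Bigr]\Bigr),
\label{eq:reference}
\end{equation}
with expectations taken under $\mu^\circ$. Fix $\mu\in\operatorname{BR}^\eta(\zeta,\pi^{\hC},C)$, so that $J_F(\mu)\le J_F(\mu^\circ)+\eta$.

\emph{The first term of the minimum.} Every random quantity in \eqref{eq:reference} is $O(Ts^2)$, and $\E[Ts^2]\lesssim Ts(\zeta)^2+1$ by Lemma~\ref{lem:search}. Thus $J_F(\mu)-Tc_F^\star(\zeta)\lesssim\log T+\eta+Ts(\zeta)^2$. By the second part of (I4), the regret of $\mu$ obeys the same bound. This proves the proposition if $Ts(\zeta)^2<1$. It also proves it if $C>(1-\delta/2)Ts(\zeta)^2$, because then $C-\hC\ge\frac\delta2Ts(\zeta)^2$.

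\emph{The second term.} Assume now that $Ts(\zeta)^2\ge1$ and $C\le(1-\delta/2)Ts(\zeta)^2$. Under $\mu^\circ$, let $\mathcal G$ be the event that $|e|\le T^{-2}$ and that, in every complete block in which the bait is offered, the average of $\xi_t$ has absolute value less than $1/2$. By the choice of $m$, each block fails with probability at most $2T^{-2}$. With Lemma~\ref{lem:search} and Markov's inequality, this gives $\mathbb P(\mathcal G^c)\le3/T$.

On $\mathcal G$ we have $s=s(\zeta)(1+O(T^{-3/2}))$. Every decoy has $\Delta(x^j)\ge s^2/T-KsT^{-2}>0$, so none is taken. Each refusal of the bait has the same sacrifice $\tau=s^2(1+O(T^{-3/2}))$. The follower refuses it exactly $k:=\lfloor C/\tau\rfloor$ times, and Phase III is long enough for this because $k\le(1-\delta/4)T$. No block consisting of refusals triggers the withdrawal, and any complete block in which the bait is always taken does. Hence $N\le2m$ and $s^2k\le S\le s^2(k+2m)$. Since $s^2m\lesssim\log T$ and $|s^2k-C|\lesssim1$,
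\[
s^2N+|S-C|\lesssim\log T\qquad\text{on }\mathcal G.
\]
On $\mathcal G$ we also have $|S-C|\le Ts^2$, so $(S-\hC)^2/(Ts^2)\lesssim|S-C|+(C-\hC)^2/(Ts(\zeta)^2)$. Off $\mathcal G$, all the random quantities in \eqref{eq:reference} are $O(T)$, as is $C$. Therefore
\[
J_F(\mu^\circ)-Tc_F^\star(\zeta)\le\lambda(\hC-C)+O\Bigl(\log T+\frac{(C-\hC)^2}{Ts(\zeta)^2}\Bigr).
\]
Compare this with \eqref{eq:every}. The linear terms $\lambda(\hC-C)$ cancel, so under $\mu$,
\[
\E Q\lesssim\log T+\eta+\frac{(C-\hC)^2}{Ts(\zeta)^2}.
\]
Now \eqref{eq:regretQ} completes the proof of Proposition~\ref{prop:main}. \qed

\subsection{Proof of Lemma~\ref{lem:regular}}\label{sub:regular}

Let $\Psi_z(x):=(c_F(x;z),\phi(x))\in\R^{1+p}$. By \eqref{eq:cost},
\begin{equation}
\Psi_z(x)=\Psi_z(x^\star(z))+(w,b)\quad\Longrightarrow\quad\Delta(x)=w-\langle b,e\rangle\ \text{ for all }\zeta.
\label{eq:psi}
\end{equation}
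By \eqref{eq:regular} and compactness, the derivative of $\Psi_z$ at $x^\star(z)$ has a right inverse $L_z$ that is bounded uniformly in $z$. For $x$ near $x^\star(z)$, the map $q\mapsto\Psi_z(x+L_zq)$ has derivative close to the identity near $q=0$. The inverse function theorem therefore gives $t_0>0$, independent of $z$, with the following \emph{correction property}. If $|x-x^\star(z)|\le t_0$ and $|q|\le t_0$, then some $x'$ with $|x'-x|\lesssim|q|$ satisfies $\Psi_z(x')=\Psi_z(x)+q$.

We must also make the follower's actions distinguishable. Since $\nabla_uc_F\ne0$, there is a uniformly bounded vector $\tau_z$, orthogonal to $\nabla_xc_F(x^\star(z);z)$, whose $v$-component is a unit vector. Let $\iota>0$. For $|w|\le1+2\diam\Z$ and $|b|\le1$, put $\psi:=L_z(w,b)\pm\iota\tau_z$, with the sign chosen so that the $v$-component of $\psi$ has norm at least $\iota$. The derivative of $\Psi_z$ at $x^\star(z)$ maps $\psi$ to $(w,b')$, where $|b'-b|\lesssim\iota$. Fix $\iota$ so small that always $|b'-b|\le\delta/(160p^{3/2})$.

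We have $\Psi_z(x^\star(z)+t\psi)=\Psi_z(x^\star(z))+t(w,b')+O(t^2)$. The correction property removes the error term by a move of size $O(t^2)$. Hence, for a small enough constant $t\in(0,1]$, there is a bounded outcome $x'$ with
\[
\Delta(x')=t\bigl(w-\langle b',e\rangle\bigr),\qquad |v'-v^\star(z)|\ge t\iota/2 .
\]
Set $s:=\sqrt t$ and $\rho:=s/(2\sqrt p)$. Take $K$ large, and in particular at least $\diam\Z/s$, so that $\bar e=|e|$. The choice $(w,b)=(\theta,\mathbf e_j)$, paired with $x^\star(z)$, gives (I1). The choice $(1/T,\mathbf e_j)$ gives the decoys, with $h_j=tb'$. The choice $(-1,0)$ gives the bait, because $t|b'|\le\chi s$.

For (I3) with $|w|\le t_0$, the correction property and \eqref{eq:psi} give $x[w]$ with $\Delta(x[w])=w$ and $|x[w]-x^\star(z)|\lesssim|w|$. For $w<-t_0$, take $x[w]:=x[-t_0]$. For $w>t_0$, take an outcome of squared norm $K_1w$. If the constant $K_1$ is large, then (A1) gives $w\le\Delta(x[w])\lesssim w$. Since $|w|\le w^2/t_0$ in the last two cases, (I3) holds for large $K$. Finally, because $s$ is a positive constant, (I4) follows for large $K$ from (A1), (A2), the boundedness of $\Z$, and the Lipschitz continuity of $z\mapsto c_F(x^\star(z);\zeta)$. \qed

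\section{Proof of Theorem~\ref{thm:necessary}}

Let $\zeta_1=\zeta_0+\epsilon h$ be as in Appendix~\ref{app:lower}, and let $\mu_1\in\operatorname{BR}^\eta(\zeta_1,\pi,0)$. This policy is almost surely myopic for type $\zeta_1$.

(a) Let $R$ be the quantity to be bounded; we may assume that $R\le T$. The graph of an affine rule is convex, and $x_t$ minimizes $c_F(\cdot;\zeta_1)$ on it. Strong convexity gives $c_F(x_t;\zeta_1)-c_F(x_t';\zeta_1)\le-c_2|x_t-x_t'|^2$ for a constant $c_2>0$. By \eqref{eq:switch},
\[
\ell_t(\zeta_0)\le-c_2|x_t-x_t'|^2+O(\epsilon|x_t-x_t'|)\lesssim\epsilon^2 .
\]
If $\epsilon$ is a small constant multiple of $\sqrt{\min\{C,T\}/T}$, then $\mu_1$ is feasible for $(\zeta_0,C)$. Lemma~\ref{lem:imitation} and \eqref{eq:conflict} give $R\gtrsim T\epsilon^2$.

(b) Take $\epsilon=\epsilon_0$. By \eqref{eq:conflict}, $x^\star(\zeta_0)\ne x^\star(\zeta_1)$. So (A2) gives $r(x;\zeta_0)+r(x;\zeta_1)\ge2c_3$ for all $x$, with a constant $c_3>0$. If $\mu_1$ causes regret at least $c_3T$ at type $\zeta_1$, we are done. Otherwise it causes regret at least $c_3T$ at type $\zeta_0$, and by \eqref{eq:lipschitz} its expected total sacrifice for that type is at most $K_2T$, for a constant $K_2$. Let type $\zeta_0$ follow $\mu_1$ with probability $\min\{1,C/(K_2T)\}$ and be myopic otherwise. This policy is feasible, and its regret is $\Omega(\min\{C,T\})$. \qed

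\section{Proofs of Theorems~\ref{thm:instance} and~\ref{thm:threshold}}

We describe outcomes by the coordinates $(y,v)$, in which $c_F=(\zeta-y)^2+v^2$.

\subsection{Upper bounds}

We show that, for every $\delta$, the quadratic game has instruments at scale $s(z)=|v^\star(z)|$. Write $y^\star,v^\star$ for the values at $z$. By \eqref{eq:quad-star}, $\zeta-y^\star=e+\beta v^\star$.
\begin{itemize}[leftmargin=*]
\item \emph{Queries.} For $h=\pm1$, take $x=(z+h\theta,1)$ and $x'=(z+h\theta+h,0)$. Then $c_F(x';\zeta)-c_F(x;\zeta)=2(\theta-he)$.
\item \emph{Decoys.} Let $\rho:=\min\{\beta,1/(4\beta)\}$ and $h_j:=\pm\rho s$. Take $y^j:=y^\star+h_j/2$, and let $v^j$ have the sign of $v^\star$ and satisfy
\[
(v^j)^2=s^2+\beta v^\star h_j-h_j^2/4+s^2/T .
\]
Expanding gives $\Delta(x^j)=s^2/T-h_je$. For large $T$, we have $\beta\rho s^2/2\le|(v^j)^2-s^2|\le s^2/2$. Hence $v^j$ exists and $|v^j-v^\star|\asymp s$.
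\item \emph{Bait.} The outcome $x^0=(y^\star,0)$ has $\Delta(x^0)=-s^2$.
\item \emph{Transfers.} Take $x[w]:=\bigl(y^\star,\operatorname{sgn}(v^\star)\sqrt{(s^2+w)_+}\bigr)$. Then $\Delta(x[w])=\max\{w,-s^2\}$, which lies in $[w,w+w^2/s^2]$. The action $v$ moves by at most $\min\{|w|/s,\sqrt{|w|}\}$.
\item \emph{Limited gains.} The first inequality follows from \eqref{eq:quad-gain}. The second follows from $c_F\ge y^2/2+v^2-\zeta^2$ and $r\lesssim y^2+v^2+\zeta^2$.
\end{itemize}
Proposition~\ref{prop:main} with $\hC=0$ and $\delta=1/2$ gives Theorem~\ref{thm:instance}(a), and with it the $O(T)$ bound in Theorem~\ref{thm:threshold}. In Theorem~\ref{thm:threshold} we have $\min_zs(z)^2=c^\star$. For $c<c^\star$, the proposition with $\hC=cT$ and $\delta=\min\{1/2,1-c/c^\star\}$ gives regret $O(\log T)$.

\subsection{Lower bounds}

For types with $|\zeta_1-\zeta_0|=\epsilon$, let $\varrho_t^2$ be the least cost available to type $\zeta_1$ under $\gamma_t$. Since $\sqrt{c_F}$ is $1$-Lipschitz in the type,
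\begin{equation}
\text{the least cost available to type $\zeta_0$ is at least }(\varrho_t-\epsilon)_+^2\ge\varrho_t^2-2\epsilon\varrho_t .
\label{eq:distance}
\end{equation}

\emph{Theorem~\ref{thm:instance}(b).} We may assume that $\zeta_0\neq0$ and that the maximum $R$ in the statement is at most $T\zeta_0^2$. Let $\epsilon$ be a small constant multiple of $\min\{|\zeta_0|,C/(T|\zeta_0|)\}$, and put $\zeta_1:=\zeta_0+\epsilon\operatorname{sgn}(d\zeta_0)$. By \eqref{eq:quad-gain}, $c_F^\star(\zeta_0)-c_F(x^\star(\zeta_1);\zeta_0)\gtrsim|\zeta_0|\epsilon$.

Take $\mu_1\in\operatorname{BR}^\eta(\zeta_1,\pi,0)$. It is myopic, so $\E\sum_t\varrho_t^2=\E\sum_tc_F(x_t;\zeta_1)\lesssim T\zeta_0^2+R\lesssim T\zeta_0^2$. Also $c_F(x_t;\zeta_0)\le(\varrho_t+\epsilon)^2$. By \eqref{eq:distance},
\[
\E\sum_t\ell_t(\zeta_0)\le\E\sum_t(4\epsilon\varrho_t+\epsilon^2)\lesssim T|\zeta_0|\epsilon .
\]
Thus $\mu_1$ is feasible for $(\zeta_0,C)$. Lemma~\ref{lem:imitation} applies with $G\lesssim|\zeta_0|$ and gives $T|\zeta_0|\epsilon\lesssim|\zeta_0|\sqrt{TR}$. Hence $R\gtrsim T\epsilon^2\asymp\Phi_T(\zeta_0,C)$.

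\emph{Theorem~\ref{thm:threshold} for $c>c^\star$.} Suppose that, along a sequence of horizons, some policies have worst-case regret $o(T)$ at budget $cT$. Let $\zeta_0:=\underline Z$ and $\zeta_1:=\underline Z+\epsilon$, where $\epsilon>0$ is small and fixed. Put $s:=v^\star(\zeta_1)$ and take $\mu_1\in\operatorname{BR}^\eta(\zeta_1,\pi,cT)$. Let a bar denote the expected time average under $\mu_1$, and put $L:=\overline{\ell_t(\zeta_1)}\le c$. Because the regret is $o(T)$, (A2) and \eqref{eq:quad-star} give
\[
\overline{\zeta_1-y_t}=\beta s+o(1),\qquad
\overline{\varrho_t^2}=\overline{c_F(x_t;\zeta_1)}-L=\beta^2s^2+s^2-L+o(1).
\]
We have $c_F(x_t;\zeta_0)-c_F(x_t;\zeta_1)=\epsilon^2-2\epsilon(\zeta_1-y_t)$. With \eqref{eq:distance} and Jensen's inequality, this yields
\[
\overline{\ell_t(\zeta_0)}\le L+\epsilon\Bigl[\epsilon-2\beta s+2\sqrt{(\beta^2s^2+s^2-L)_+}+o(1)\Bigr].
\]
Let $c':=(c+c^\star)/2$. As $\epsilon\to0$ we have $s^2\to c^\star<c'$. We can therefore fix $\epsilon$ so that two things hold for large $T$. If $L\ge c'$, the bracket is negative, so the right-hand side is at most $L\le c$. If $L<c'$, the right-hand side is at most $c'+O(\epsilon)\le c$. In both cases $\mu_1$ is feasible for $(\zeta_0,cT)$. Since $d>0$, \eqref{eq:quad-gain} shows that $c_F^\star(\zeta_0)-c_F(x^\star(\zeta_1);\zeta_0)$ is a positive constant when $\epsilon$ is small. This contradicts Lemma~\ref{lem:imitation} with $R=o(T)$. \qed

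\section{Proof of Proposition~\ref{prop:noisy}}

\emph{Lower bounds.} Let $x_t$ be the realized outcome. Lemma~\ref{lem:imitation} is unchanged. For each choice of a rule and an action, the square root of the expected cost is $1$-Lipschitz in the type, by Minkowski's inequality. So \eqref{eq:distance} and the two arguments that follow it apply to expected costs.

\emph{Upper bounds.} We approximate each outcome by a rule with a rare, large penalty, following \cite{mirrlees1999}. Fix $x=(u,v)$ and $\nu>0$. For $\Lambda>0$, put $P(t):=\mathbb P(|t+\sigma\varepsilon_1|>\Lambda)$ and $M:=\nu/\sqrt{P(0)}$, and consider the rule
\[
Y\mapsto u+M\,\mathbf 1\{|Y-v|>\Lambda\}.
\]
If the follower plays $v+t$, the realized outcome $\tilde x$ has $\Gamma^2:=\E|\tilde x-x|^2=M^2P(t)+t^2$. Let $G$ bound $|\nabla_xc_F(x;\zeta)|$ over $\Z$. The quadratic part $(u+v)^2+v^2$ of $c_F$ is at least $(u^2+v^2)/3$. Hence
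\[
\E\,c_F(\tilde x;\zeta)-c_F(x;\zeta)\ge\Gamma^2/3-G\bigl(MP(t)+|t|\bigr).
\]
The function $P$ is even and increasing in $|t|$. As $\Lambda\to\infty$, both $M$ and $M^2P(\nu)=\nu^2P(\nu)/P(0)$ tend to infinity. For large $\Lambda$, we thus have $GMP(t)\le G\Gamma^2/M\le\Gamma^2/12$. If $|t|\ge\nu$, then $\Gamma\ge12G$, and so $G|t|\le\Gamma^2/12$. It follows that the cost difference is at least $\Gamma^2/6-G\nu$ for all $t$. At $t=0$ it is at most $G\nu+\nu^2$. Choosing $\nu$ small, we obtain for every type
\begin{equation}
\E\,c_F(\tilde x;\zeta)\ge c_F(x;\zeta)+\Gamma^2/6-T^{-6}\ \text{ for all }t,
\qquad
\min_t\E\,c_F(\tilde x;\zeta)\le c_F(x;\zeta)+T^{-6}.
\label{eq:forcing}
\end{equation}
Moreover, $\E\,r(\tilde x;\zeta)\lesssim r(x;\zeta)+\Gamma^2$ by (A2).

Run the policy with each offered outcome replaced by its rule. Use the follower's public selection, $0$ or $1$, as the score, so that $\Xi=0$ and we may take $m=1$. In Phase I, use plain bisection with the queries above. By \eqref{eq:forcing}, a myopic answer can be wrong only if $\zeta$ is within $T^{-6}$ of the threshold. The conclusion of Lemma~\ref{lem:search} therefore holds.

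In Sections~\ref{sub:regret}--\ref{sub:reference}, let $x_t$ be the outcome whose rule is selected, and let $U:=\sum_t\Gamma_t^2$. No round is now a straying round. The bound on $\E\,r(\tilde x;\zeta)$ gives \eqref{eq:regretQ}. By \eqref{eq:forcing}, each stage cost is at least $c_F(x_t;\zeta)+\Gamma_t^2/6-T^{-6}$, and each sacrifice is at least its former value minus $2T^{-6}$. This gives \eqref{eq:every}. Let $\mu^\circ$ play the cost-minimizing action under whichever rule it selects. Its costs and sacrifices are then within $2T^{-6}$ of their former values. On $\mathcal G$, this error is smaller than the decoy margin, which is $\Omega(T^{-2})$, and it preserves $\tau=s^2(1+O(T^{-3/2}))$. The comparison in Section~\ref{sub:reference} therefore holds as written, and Proposition~\ref{prop:main} carries over. \qed

\end{document}
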